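# The Price of Hard Constraints: Sharp Approximation Rates for GENERIC Formalism Informed Neural Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** GENERIC formalism informed neural networks (GFINNs) obey the first and second laws of thermodynamics by construction, and they are universal approximators. We determine how large they must be. Consider the nondegenerate GENERIC vector fields in the unit ball of $C^k$ on a cube of dimension $d\ge7$. An unconstrained network reaches uniform accuracy $\epsilon$ with $O(\epsilon^{-d/k})$ nodes, and so does a hard-constrained model that is given the energy and entropy. When these two functions must be learned, the worst-case size lies between $\mathfrak B(c\epsilon^{-d/k})$ and $\mathfrak B(C\epsilon^{-d/k})$, where $\mathfrak B$ is the busy beaver function. In particular, it outgrows every computable function of $1/\epsilon$. The lower bound allows any depth, any real weights and arbitrary Poisson and friction matrices. It also applies to stochastic systems.

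## 1. Introduction

A neural model of a dynamical system can ignore physics, penalize violations of it in the loss [2], or exclude violations through its architecture. The last approach is attractive because its guarantees do not depend on training. Its usual justification is a universal approximation theorem, which is taken to mean that the guarantees cost no expressivity.

For thermodynamics, the relevant structure is the GENERIC formalism [3]. It writes a vector field in terms of an energy $E$, an entropy $S$ and two matrix fields $L,M$. Zhang, Shin and Karniadakis [1] built this structure into the GFINN architecture and proved a universal approximation theorem for it. Their experiments were markedly more accurate when $E$ and $S$ were supplied (their Case 2a) than when all four quantities were learned (their Case 2b).

We ask how many nodes the constraints cost. Trajectories determine the vector field but not $(L,M,E,S)$. We therefore measure both smoothness and error on the vector field, and let the model use any energy and entropy it likes. In Case 2a the classical rate $\epsilon^{-d/k}$ survives. In Case 2b it becomes
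$$\mathfrak B\big(\Theta(\epsilon^{-d/k})\big),$$
where $\mathfrak B(j)$ is the largest number that a program of at most $j$ bits can output.

The cause is topological. Wherever a GENERIC vector field is nonzero, $E+S$ has no critical point and does not decrease along trajectories. Such a function deforms a region onto the part of its boundary through which trajectories leave. We show that a small network gives a deformation with short tracks. We then construct systems in which any such deformation certifies that a given program halts. Programs of length proportional to $\epsilon^{-d/k}$ fit into the unit ball of $C^k$ in a way that survives errors of size $\epsilon$.

The closest earlier results are qualitative. Lee, Trask and Stinis [4] gave a hard-constrained model, and Gruber et al. [5] proved universality for all nondegenerate systems. We know of no earlier lower bound on the size of these models. For stability, there are systems without polynomial Lyapunov functions [6] and undecidability results [7]. These concern a fixed vector field, whereas a learned model may perturb the field.

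Several ingredients of our proof come from elsewhere. Markov [8] encoded group presentations by handles. Nabutovsky [9] showed that undecidability forces geometric objects of non-computable complexity, and Nabutovsky and Weinberger [10] made such arguments quantitative through program length. Our length estimate adapts the talweg method of D'Acunto and Kurdyka [11] to isolating blocks [12].

Section 2 fixes the setting. Section 3 states the rates and proves the upper bounds and the length estimate. Section 4 constructs the systems that give the lower bound.

## 2. Problem Setup

Let $\Omega=[0,1]^d$, and let $\|\cdot\|$ be the supremum norm on $\Omega$. We approximate the right-hand side of $\dot z=F(z)$. An integer $k\ge1$ is fixed. Positive constants $c,C$ may depend on $d$, $k$ and the other fixed choices, but never on $\epsilon$ or on the word $w$ of Section 4.

### 2.1 The GENERIC formalism

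A vector field is *GENERIC* if
$$F=L\nabla E+M\nabla S,\qquad L\nabla S=M\nabla E=0,\qquad L=-L^\top,\quad M=M^\top\succeq0, \tag{1}$$
with $E,S\in C^1(\Omega)$ and $L,M$ continuous. As in [5], it is *nondegenerate* if $\nabla E$ and $\nabla S$ can be chosen to vanish nowhere on $\Omega$. Our target class is
$$\mathcal G_k=\{F:\ F\text{ is nondegenerate GENERIC and }\|F\|_{C^k(\Omega)}\le1\}.$$
Definition (1) does not require the Jacobi identity, although our examples satisfy it.

### 2.2 Neural networks

A *network of size $s$* is a sequence of $s$ nodes. Each node is a real affine combination of the inputs and earlier nodes, a product of two earlier nodes, or an activation applied to an earlier node. The activations come from a fixed finite list that contains $\tanh$ and whose members are first-order definable in $(\mathbb R,+,\cdot,<,\exp,\operatorname{erf})$. This allows the sigmoid, softplus, GELU, ReLU and its powers.

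We use the following theorem of Berarducci and Servi [13].

**Fact A.** *There is an algorithm that takes a first-order formula $\psi(t,y)$ of this structure and returns a bound, valid for all real parameter vectors $y$, on the number of connected components of $\{t\in\mathbb R:\psi(t,y)\}$.*

For a scalar function $G$, let $Q_G$ be the matrix with rows $((e_ie_j^\top-e_je_i^\top)\nabla G)^\top$, $i<j$. A *GFINN* [1] consists of $\tanh$ networks $\tilde E,\tilde S$ and triangular matrix-valued $\tanh$ networks $T_L,T_M$, with
$$\tilde L=Q_{\tilde S}^\top(T_L^\top-T_L)Q_{\tilde S},\qquad \tilde M=Q_{\tilde E}^\top T_M^\top T_MQ_{\tilde E}.$$
It satisfies (1) for all weights. Its size is the total size of the four networks.

The lower bound holds for a much larger class of models.

**Definition 1.** A *structured model* is a vector field $\tilde F=A\nabla G$, where $G\in C^1(\Omega)$ is computed by a network and $A$ is any matrix field with $A+A^\top\succeq0$. Its size is the size of the network for $G$.

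Every model satisfying (1) with network potentials is structured, with $A=L+M$ and $G=E+S$. So are Hamiltonian, Poisson and unforced port-Hamiltonian networks. No regularity is asked of $A$, and its cost is not counted.

Let $W_{\rm free}(\epsilon)$ be the least $s$ such that every $F\in\mathcal G_k$ is within $\epsilon$ of an unconstrained network of size at most $s$. Define $W_{\rm str}(\epsilon)$ and $W_{\rm GFINN}(\epsilon)$ likewise for structured models and GFINNs. Then $W_{\rm str}\le W_{\rm GFINN}+1$. Mhaskar [14] proved that shallow $\tanh$ networks with $s$ neurons approximate the unit ball of $C^k(\Omega)$ to accuracy $Cs^{-k/d}$. Hence
$$W_{\rm free}(\epsilon)\le C\epsilon^{-d/k}. \tag{2}$$

### 2.3 The busy beaver function

Fix a universal machine $U$ from bit strings to natural numbers. Thus every partial computable function $f$ has a prefix $\pi$ with $U(\pi x)=f(x)$. Put
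$$\mathfrak B(j)=\max\{U(x):|x|\le j,\ U\text{ halts on }x\}.$$
This function eventually exceeds every computable function [15].

We need the Novikov–Boone theorem in the form given by Boone's construction [16, Chapter 12].

**Fact B.** *There are a finitely presented group $\Gamma$, with generators $a_1,\dots,a_r$, and a computable map from bit strings $x$ to nonempty words $w_x$ of length at most $C(|x|+1)$, such that $w_x=1$ in $\Gamma$ if and only if $U$ halts on $x$.*

## 3. Approximation Rates of GFINNs

### 3.1 Case 2a: $E$ and $S$ are known

When the potentials are given, a pointwise projection enforces the constraints.

**Theorem 1.** *Let $F\in\mathcal G_k$ have given potentials $E,S$ with nowhere vanishing gradients. Let $f$ be continuous with $\|f-F\|\le\epsilon$. Then there are continuous $\tilde L,\tilde M$, given by fixed pointwise formulas in $\epsilon,f,\nabla E,\nabla S$, that satisfy the constraints in (1) and*
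$$\|\tilde L\nabla E+\tilde M\nabla S-F\|\le3\epsilon.$$
*In particular, $O(\epsilon^{-d/k})$ trainable nodes suffice.*

*Proof.* Put $\hat f=(1-2\epsilon/|f|)_+f$, with $\hat f=0$ where $f=0$. Then $\|\hat f-F\|\le3\epsilon$, and the support of $\hat f$ lies in $\{F\ne0\}$. On that set $\nabla E$ and $\nabla S$ are independent, because parallel nonzero gradients force $F=0$ in (1).

Let $Z,Z'$ be the basis of their span dual to $\nabla E,\nabla S$. Let $X$ be the component of $\hat f$ orthogonal to the span, and let $t=(\hat f\cdot Z')_+/|Z'|^2$. Define
$$\tilde L=XZ^\top-ZX^\top,\qquad\tilde M=tZ'Z'^\top,$$
and extend both by zero. The constraints hold, and the resulting field is $X+tZ'$. This is the projection of $\hat f$ onto the convex cone $\{v:v\cdot\nabla E=0,\ v\cdot\nabla S\ge0\}$. The cone contains $F$, so the projection does not increase the error. The last claim follows from (2). ∎

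### 3.2 Case 2b: $L$, $M$, $E$ and $S$ are unknown

**Theorem 2.** *Let $d\ge7$ and $k\ge1$. There are $c,C>0$ such that, for all sufficiently small $\epsilon$,*
$$\mathfrak B(c\epsilon^{-d/k})<W_{\rm str}(\epsilon),\qquad\mathfrak B(c\epsilon^{-d/k})\le W_{\rm GFINN}(\epsilon)\le\mathfrak B(C\epsilon^{-d/k}).$$
*The lower bounds already hold for targets whose $L,M,E,S$ are $C^\infty$ and whose $L$ satisfies the Jacobi identity.*

Like (2), this is a worst-case statement in the uniform norm. It concerns models on the given state space, without added latent variables. We do not know the rate for $d\le6$.

The upper bound starts from qualitative universality, which is essentially due to [1, 5].

**Lemma 1.** *Every nondegenerate GENERIC field is a uniform limit of GFINNs with rational weights.*

*Proof.* Let $(A,G)$ be $(L,S)$ or $(M,E)$. Since $Q_G^\top Q_G=|\nabla G|^2I-\nabla G\nabla G^\top$ and $A\nabla G=0$, we have
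$$A=Q_G^\top BQ_G,\qquad B=|\nabla G|^{-4}Q_GAQ_G^\top .$$
If $B$ is skew-symmetric, then $B=T^\top-T$ with $T$ continuous and triangular. If $B\succeq0$, then $B+\delta I$ has a continuous Cholesky factor $T$ for every $\delta>0$. Approximate $T$ in $C^0$ and $G$ in $C^1$ by $\tanh$ networks [17], perturb the weights to rational numbers, and let $\delta\to0$. ∎

*Proof of the upper bound in Theorem 2.* Let $j=\lceil1/\epsilon\rceil$. Enumerate the rational polynomial vector fields of $C^k$ norm less than $2$. Keep one whenever its distance from all those kept earlier exceeds $1/(4j)$. These conditions are decidable by Tarski's theorem. A $1/(4j)$-separated subset of this $C^k$ ball has at most $2^{Cj^{d/k}}$ elements [18].

Every $F\in\mathcal G_k$ lies within $1/(3j)$ of a kept field $P$. Given $j$ and the position of $P$ in the list, search for a GFINN with rational weights and $\|\tilde F-P\|<1/(2j)$. This norm is a computable real, so the condition is semidecidable. The search halts by Lemma 1, and its result is within $\epsilon$ of $F$. Its size is therefore the output of a program of $O(j^{d/k})$ bits. ∎

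The lower bound rests on an estimate that converts network size into length. Let $q_0,q_1,q_2$ be real polynomials such that $\mathcal D=\{z\in\Omega:q_1\le0,\ q_2\le0\}$ lies in the interior of $\Omega$. Put $\mathcal N=\mathcal D\cap\{q_0\le0\}$. Call a vector $v$ *admissible* at $z\in\mathcal N$ if
$$v\cdot\nabla q_0(z)\ge0\ \text{ when }q_0(z)=0,\qquad v\cdot\nabla q_i(z)\le0\ \text{ when }q_i(z)=0\quad(i=1,2).$$
Call it *strictly admissible* if the applicable inequalities are strict.

**Lemma 2.** *There is a computable function $\ell$ with the following property. Suppose that the $q_i$ have degree at most $s$, and that $G\in C^1(\Omega)$ is computed by a network of size at most $s$. Suppose also that at each $z\in\mathcal N$ some strictly admissible $v$ has $v\cdot\nabla G(z)>0$. Then there is a continuous map $\Theta:\mathcal D\times[0,\ell(s)]\to\mathcal D$, $1$-Lipschitz in time, with*
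$$\Theta(z,0)=z,\qquad q_0(\Theta(z,\ell(s)))\ge0,\qquad\Theta(z,t)=z\ \text{ if }q_0(z)\ge0.$$

*Proof.* Define the slope
$$\mathfrak m(z)=\max\{v\cdot\nabla G(z):v\text{ admissible at }z,\ |v|\le1\}>0.$$
By convexity, this is also the supremum over strictly admissible $v$ with $|v|<1$. Strict admissibility persists at nearby points of $\mathcal N$. Hence $\mathfrak m$ is lower semicontinuous and has a positive minimum on $\mathcal N$.

For $t\in I=G(\mathcal N)$, let $\varphi(t)$ be the minimum of $\mathfrak m$ on $\mathcal N\cap\{G=t\}$. The minimizers form a compact set. Let $\gamma(t)$ be the lexicographically least one.

For each of the finitely many network layouts of size at most $s$, these definitions give an explicit first-order formula for $\gamma$. The weights and the coefficients of the $q_i$ enter as parameters. By Fact A we can compute $J=J(s)$ such that every set $\{t:\gamma_i(t)=y\}$ has at most $J$ components.

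By the monotonicity theorem [19], removing finitely many points from $I$ leaves finitely many open intervals. On each of them $\gamma$ is $C^1$, $\varphi$ is continuous, and the set $\{i:q_i(\gamma(t))=0\}$ is constant. The vector $\gamma'$ is then admissible, because it is tangent to every active constraint. Differentiating $G(\gamma(t))=t$ gives
$$1=\nabla G(\gamma)\cdot\gamma'\le\varphi(t)|\gamma'(t)|.$$
A point where $\gamma_i'\ne0$ is isolated in its fibre of $\gamma_i$. Since $\gamma_i$ takes values in $[0,1]$, the change of variables formula yields
$$\int_I\frac{dt}{\varphi(t)}\le\sum_{i=1}^d\int_I|\gamma_i'(t)|\,dt\le dJ.$$

The function $1/\varphi$ is bounded and piecewise continuous. Choose a continuous $\omega\ge0$ on $\mathbb R$ with $\omega\ge1/\varphi$ on $I$ and $\int\omega\le dJ+1$. At each $z\in\mathcal N$ there is a strictly admissible $v$ with
$$|v|<1,\qquad2\omega(G(z))\,v\cdot\nabla G(z)>1.$$
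These conditions are open in $z$ and convex in $v$. A partition of unity gives a smooth, compactly supported vector field $X$ that satisfies them throughout $\mathcal N$.

Integrating the last inequality shows that an orbit of $X$ stays in $\mathcal N$ for time at most $\ell(s):=2dJ+2$. It can leave only through $\{q_0=0\}$, which it crosses transversally. The first hitting time $\tau(z)$ of this set is therefore continuous. Put $\tau=0$ on $\mathcal D\cap\{q_0\ge0\}$, and let $\Theta(z,t)$ be the flow of $X$ at time $\min(t,\tau(z))$. ∎

## 4. Examples That Attain the Rate

Let $n=d-2\ge5$, and let $w=w_1\cdots w_m$ be a word in the letters $a_i^{\pm1}$. We attach to $w$ a vector field made of $O(m)$ pieces of finitely many types.

### 4.1 A chain of handles

We use three standard facts in dimension $n\ge5$; see [20].

- If a connected compact $n$-manifold is built from handles of index at most $2$, its boundary is connected and has the same fundamental group.
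- Homotopic embedded circles in that boundary are isotopic. A $2$-handle cancels a $1$-handle if its attaching circle meets the belt sphere transversally in one point.
- Removing a regular neighbourhood of a $2$-complex from a slab or half-space of $\mathbb R^n$ leaves it connected and simply connected. Disjoint circles on the boundary of the neighbourhood therefore bound disjoint embedded discs outside it, by general position. So $2$-handles with prescribed relators can be attached inside the slab or half-space.

Fix a smooth compact domain $D_\Gamma\subset\{x_1<-1\}\subset\mathbb R^n$ built from handles according to the presentation of $\Gamma$. Let $H'\subset\mathbb R^{n-1}$ be a ball with $r+1$ one-handles. For $0\le j\le m$, let $H_j$ be $[j-\frac1{10},j+\frac1{10}]\times H'$ with rounded corners. Name the free generators of its fundamental group $a_{1,j},\dots,a_{r,j},t_j$.

Enlarge $D_\Gamma$ by a collar and attach the following handles.

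1. In $\{x_1<0\}$, attach a $1$-handle joining it to $H_0$ and a $1$-handle giving a new generator $b$. Then attach $2$-handles for the relations $a_{i,0}=a_i$ $(1\le i\le r)$ and $t_0bt_0^{-1}=b^2$.
2. In $\{j-1<x_1<j\}$, for $1\le j\le m$, attach a $1$-handle joining $H_{j-1}$ to $H_j$. Then attach $2$-handles for $a_{i,j}=a_{i,j-1}$ $(1\le i\le r)$ and $t_{j-1}=w_jt_j$. Here $w_j$ is read in the generators $a_{i,j}$.
3. In $\{x_1>m\}$, attach a $2$-handle for $t_m=1$.

Round the corners and call the result $D_w$. We make the choices in steps 1 and 3 once, and those in step 2 once for each letter, and then translate them. Thus $D_w$ is assembled from finitely many smooth shapes. The relations give $t_0=w$, so
$$\pi_1(D_w)=\langle\Gamma,b\mid wbw^{-1}=b^2\rangle. \tag{3}$$

**Lemma 3.** *If $w\ne1$ in $\Gamma$, then $b$ is not in the image of $\pi_1(D_\Gamma)$. If $w=1$, then $D_w\setminus\operatorname{int}D_\Gamma$ is diffeomorphic to $\partial D_\Gamma\times[0,1]$.*

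*Proof.* If $w$ has infinite order, (3) is the amalgam of $\Gamma$ and $\mathbb Z[\frac12]\rtimes\mathbb Z$ over $\langle w\rangle$. If $w$ has order $o\ge2$, it is the amalgam of $\Gamma$ and $\mathbb Z/(2^o-1)\rtimes\mathbb Z/o$. In both cases $b$ lies in the second factor and outside $\langle w\rangle$. Hence $b\notin\Gamma$.

Suppose that $w=1$. Cancel the $0$-handles of the $H_j$ against the joining $1$-handles. List the remaining $1$-handles outside $D_\Gamma$ in the order
$$a_{\cdot,0},\ a_{\cdot,1},\ \dots,\ a_{\cdot,m},\ t_m,\ \dots,\ t_0,\ b.$$
Each has its own relator which, given the earlier relators, equates it with an element of $\Gamma$. For $b$ this uses $t_0=w=1$, which turns its relator into $b=1$.

Attach the $2$-handles in this order. Assume that the earlier pairs have been cancelled, leaving $D_\Gamma$ with the later $1$-handles. The next attaching circle is homotopic in the boundary, hence isotopic, to a circle that passes once over the next $1$-handle and misses the later ones. This pair cancels too. All changes take place outside $D_\Gamma$, and in the end only a collar remains. ∎

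Fix a base point $x_*\in\operatorname{int}D_\Gamma$ and a polygonal loop $\sigma$ at $x_*$ that represents $b$. We take its vertices rational, and place it in the interior of the fixed part built in step 1.

Because there are finitely many shapes, we can fix $\eta\in(0,1)$, independent of $w$, such that the $6\eta$-neighbourhoods of $\partial D_\Gamma$ and $\partial D_w$ are disjoint tubular neighbourhoods. Let $p_0$ be $\eta^{-1}$ times the signed distance to $\partial D_\Gamma$, positive *inside* $D_\Gamma$. Let $p_1$ be $\eta^{-1}$ times the signed distance to $\partial D_w$, positive *outside* $D_w$.

Compose both with a fixed smooth, nondecreasing, $1$-Lipschitz function that is the identity on $[-4,4]$ and is locally constant outside $[-5,5]$. Then $p_0,p_1$ are smooth and $\eta^{-1}$-Lipschitz, and their derivatives are bounded independently of $w$. For small $\eta$ we also have $p_0(x_*)\ge1$, and $p_1\le-1$ on $\sigma$.

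### 4.2 The GENERIC system

We first work in coordinates $(x,u,\theta)\in\mathbb R^n\times\mathbb R\times S^1$, and write $V(f)$ for the derivative of $f$ along $V$. Put
$$p_2=u^2-2,\qquad N_t=\{p_0\le t,\ p_1\le t,\ p_2\le t\}.$$
Fix smooth functions $\alpha,\kappa:\mathbb R\to[0,1]$. The function $\alpha$ vanishes exactly on $(-\infty,-1]$ and equals $1$ on $[-\frac12,\infty)$. The function $\kappa$ equals $1$ on $(-\infty,\frac14]$ and $0$ on $[\frac12,\infty)$. Define
$$V_0=\eta\alpha(p_0)\nabla p_0-\eta\alpha(p_1)\nabla p_1-u\partial_u,\qquad\zeta=\prod_{i=0}^2\kappa(p_i),\qquad\chi=1-\prod_{i=0}^2\kappa(p_i+\tfrac34),$$
$$F^\circ=\zeta\,(\partial_\theta+\chi V_0).$$

This field is a pure rotation on $N_{-1/2}$ and vanishes outside $N_{1/2}$. Its derivatives are bounded independently of $w$. At points of $N_{1/4}$ it satisfies
$$d\theta(F^\circ)=1,\qquad F^\circ(p_0)\ge1\ \text{ if }|p_0|\le\tfrac14,\qquad F^\circ(p_i)\le-1\ \text{ if }|p_i|\le\tfrac14\quad(i=1,2). \tag{4}$$

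Next we fold the chain into the cube. The map $(u,\theta)\mapsto(4+u)(\cos\theta,\sin\theta)$ places $\{p_1\le3,\ p_2\le3\}$ in a tube of fixed radius and length $O(m)$ in $\mathbb R^d$. Take a path that visits each point of a cubic grid once, where the grid has $O(m^{1/d})$ points per side and a large fixed spacing. Round the corners of the path in a fixed way, and lay the tube along it using a parallel normal frame.

This embedding and its inverse have derivatives bounded independently of $m$. Scale it by $h=cm^{-1/d}\le1$ and translate it, to obtain an embedding $\Phi$ into the interior of $\Omega$. Put
$$F_w=\lambda\,\Phi_*F^\circ,\qquad\lambda=c_0h^{k-1},$$
and extend by zero. The derivatives of order $j$ of $\Phi_*F^\circ$ are $O(h^{1-j})$. We can therefore fix $c_0$ so that $\|F_w\|_{C^k}\le1$ for all $w$.

**Proposition 1.** *If $w=1$ in $\Gamma$, then $F_w\in\mathcal G_k$. Moreover, $L,M,E,S$ can be chosen smooth, with $L$ satisfying the Jacobi identity.*

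*Proof.* *Step 1: a field whose orbits all leave.* By Lemma 3, the core $K=\{x:p_0\le-1,\ p_1\le-1\}$ is a product. It therefore carries a smooth function $g$ without critical points, equal to $0$ on $\{p_1=-1\}$ and to $1$ on $\{p_0=-1\}$. Extend $g$ smoothly. On a thin neighbourhood of $K$ inside $\{p_0,p_1<-\frac12\}$ we have
$$\nabla g\cdot\nabla p_0>0\ \text{ where }p_0\ge-1,\qquad\nabla g\cdot\nabla p_1<0\ \text{ where }p_1\ge-1.$$
Choose a smooth $\beta(x)\ge0$ supported in that neighbourhood and equal to $1$ on $K$. Choose a smooth $\psi(u)\ge0$ supported in $[-1,1]$ and equal to $1$ near $0$. Put
$$V=V_0+\psi(u)\beta(x)\nabla g(x).$$
The added term is supported where $\chi=0$, so $\chi V=\chi V_0$.

We claim that every orbit of $V$ starting in $\mathcal U=\{p_0<2,\ p_1<2\}$ reaches $\{p_0=2\}$. It stays in $\{p_1<2\}$, because $V(p_1)\le0$ on $\{-1\le p_1\le2\}$. Since $\dot u=-u$, eventually $\psi=1$. From then on $x$ follows an autonomous field that satisfies
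$$V(p_1)<0\text{ on }\{-1\le p_1\le2\},\qquad V(g)>0\text{ on }K,\qquad V(p_0)>0\text{ on }\{-1\le p_0\le2\}.$$
These three sets are compact, so the orbit crosses each in finite time and in this order. This proves the claim.

*Step 2: the generators.* The hitting time $T$ of $\{p_0=2\}$ is smooth by transversality, and it does not depend on $\theta$. On $\mathcal U$ define
$$S=-T,\qquad E=ue^{-T}.$$
Then $V(S)=1$ and $V(E)=0$. Near $\{p_0=2\}$ we have $T=\eta(2-p_0)$, so $dE\ne0$ there. Since $E$ is invariant under the flow, $dE\ne0$ on all of $\mathcal U$. It follows that $dE$ and $dS$ are independent.

Let $Z$ be the vector field in the span of their gradients with $Z(E)=1$ and $Z(S)=0$. Put
$$L=\zeta\,(\partial_\theta\otimes Z-Z\otimes\partial_\theta),\qquad M=\zeta\chi\,V\otimes V.$$
These satisfy (1) with vector field $F^\circ$. The fields $\partial_\theta$ and $\zeta Z$ commute, so $L$ satisfies the Jacobi identity. Push everything forward by $\Phi$, multiply $L$ and $M$ by $\lambda$, and extend these two by zero.

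*Step 3: extending the potentials.* The set $\Phi(N_1)$ has connected boundary, so its complement in $\mathbb R^d$ is connected. Extend $E$ from a neighbourhood of $\Phi(N_1)$ to a Morse function on $\mathbb R^d$ that equals $z_1$ outside a large ball. It has finitely many critical points. A diffeomorphism with compact support in $\mathbb R^d\setminus\Phi(N_1)$ moves them all out of $\Omega$. Do the same for $S$. Since $L$ and $M$ vanish outside $\Phi(N_{1/2})$, equation (1) holds on all of $\Omega$. ∎

The function $g$ records the handle cancellations. It enters $E$ and $S$, but it does not enter $F_w$.

### 4.3 The lower bound

Subdivide $\sigma$ into $l$ edges of length at most $\eta/2$ with rational vertices, and parametrize it by $[0,l]$. Fix $\delta$ with $1/\delta\in\mathbb N$ and $\sqrt n\,\delta\le\eta/4$, such that these vertices lie in $\delta\mathbb Z^n$.

**Definition 2.** A *certificate of width $\nu\ge l$* for $w$ is a finite array of points of $\delta\mathbb Z^n\cap\{p_1\le1\}$, with $\nu+1$ columns, such that:

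1. horizontally or vertically adjacent entries are at distance at most $\eta$;
2. all entries of the first row and the first column equal $x_*$;
3. the last row lists the vertices of $\sigma$, followed by copies of $x_*$;
4. the last column lies in $\{p_0\ge-1\}$.

**Lemma 4.** *Given $w$ and $\nu$, one can decide whether a certificate of width $\nu$ exists. If a certificate exists, then $w=1$ in $\Gamma$.*

*Proof.* The two lattice sets in Definition 2 are finite. They are assembled from finitely many fixed patterns by integer translations, so they can be computed from $w$. There are finitely many possible rows, and a certificate is a path in a finite graph whose vertices are these rows. This proves the first claim.

A certificate extends by piecewise linear interpolation to a map from a square into $\{p_1\le3\}$. Two sides are constant, one is $\sigma$, and the fourth lies in $\{p_0\ge-2\}$. These two sets are $D_w$ and $D_\Gamma$ with collars added. Hence $b$ lies in the image of $\pi_1(D_\Gamma)$, and Lemma 3 gives $w=1$. ∎

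**Proposition 2.** *There are $c_1>0$ and a computable function $\nu(m,s)$ with the following property. If $w$ has length $m$ and a structured model of size at most $s$ satisfies $\|\tilde F-F_w\|\le c_1m^{-k/d}$, then $w$ has a certificate of width $\nu(m,s)$.*

*Proof.* The pulled-back field $F^\sharp=\lambda^{-1}\Phi^*\tilde F$ satisfies
$$|F^\sharp-F^\circ|\le C(\lambda h)^{-1}c_1m^{-k/d}\le Cc_1.$$
Fix $c_1$ so small that, on $N_{1/4}$, the field $F^\sharp$ is nonzero and satisfies the two inequalities in (4) with $\pm\frac12$ in place of $\pm1$.

We now replace the faces by algebraic ones. Let $\vartheta=\kappa(p_1-1)\kappa(p_2-1)$, and put
$$P_i=(\vartheta p_i+1-\vartheta)\circ\Phi^{-1},$$
extended by $1$ to the rest of $\Omega$. Near any point where $P_1,P_2\le\frac14$, we have $P_i=p_i\circ\Phi^{-1}$ for all three indices.

Since $\|P_i\|_{C^2}\le Cm$, Bernstein approximation gives polynomials $q_i$ of degree at most $Cm^2$ with $\|q_i-P_i\|_{C^1}\le\delta_0$. Here $\delta_0\le\frac14$ is a small fixed number. The sets of Lemma 2 then satisfy
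$$\Phi\{p_1,p_2\le-\tfrac14\}\subset\mathcal D\subset\Phi\{p_1,p_2\le\tfrac14\},\qquad\mathcal N\subset\Phi(N_{1/4}).$$
Also, $|P_i|\le\frac14$ wherever $q_i=0$.

On $\mathcal N$, the vector $v=\lambda^{-1}\tilde F$ is nonzero and bounded by $C$, and $v\cdot\nabla P_i=F^\sharp(p_i)$. For small $\delta_0$ it is therefore strictly admissible. Because $\tilde F=A\nabla G$, we have $\nabla G\ne0$ and $v\cdot\nabla G\ge0$. Adding a small positive multiple of $\nabla G$ to $v$ gives a strictly admissible vector along which $G$ increases.

Lemma 2 now provides a deformation $\Theta$ whose duration $\ell$ is computable from $m$ and $s$. Only the degrees of the $q_i$ enter this computation.

For $\tau\in[0,l]$, let $\xi_\tau(t)$ be the $x$-component of $\Phi^{-1}\Theta(\Phi(\sigma(\tau),0,0),t)$. This path depends continuously on $\tau$ and is $Cm$-Lipschitz in $t$. It starts at $\sigma(\tau)$, stays in $\{p_1\le\frac14\}$ and ends in $\{p_0\ge-\frac14\}$. For $\tau=0$ and $\tau=l$ it is constant at $x_*$.

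Form a row from the points $\sigma(\min(j,\tau))$, $0\le j\le l$, followed by the points $\xi_\tau(j\ell/(\nu-l))$, $1\le j\le\nu-l$. For a computable $\nu=\nu(m,s)$, consecutive entries are within $\eta/2$. Sample $\tau$ from $0$ to $l$ so finely that consecutive rows are also within $\eta/2$, entry by entry. Rounding to $\delta\mathbb Z^n$ moves each entry by at most $\eta/8$ and produces a certificate. ∎

*Proof of the lower bound in Theorem 2.* Let $j=\lfloor c_2\epsilon^{-d/k}\rfloor$. By Fact B we can fix $c_2$ so that $\epsilon\le c_1|w_x|^{-k/d}$ whenever $|x|\le j$ and $\epsilon$ is small. Put $s=\mathfrak B(j/2)$. Suppose that, for every halting $x$ with $|x|\le j$, the field $F_{w_x}$ is within $\epsilon$ of a structured model of size at most $s$.

By Proposition 2 and Lemma 4, for $|x|\le j$ the machine $U$ halts on $x$ if and only if $w_x$ has a certificate of width $\nu(|w_x|,s)$.

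Consider a program that contains $j$ and a string of at most $j/2$ bits on which $U$ outputs $s$. It computes $s$, uses the certificates to find all halting $x$ with $|x|\le j$, and runs them. It then outputs $\mathfrak B(j)+1$. Its length is at most $j/2+O(\log j)$, which is at most $j$ for large $j$. This contradicts the definition of $\mathfrak B(j)$.

Hence some $F_{w_x}$ with $w_x=1$ needs size greater than $\mathfrak B(j/2)$. By Proposition 1, it belongs to $\mathcal G_k$ and has smooth generators satisfying the Jacobi identity. The bound for GFINNs follows from $W_{\rm str}\le W_{\rm GFINN}+1$. ∎

### 4.4 Fluctuations and testing

A stochastic GENERIC system has diffusion matrix $2k_BM$ and drift $\mu=F+k_B\operatorname{div}M$, and stochastic GFINNs use the same formulas [1]. Fix $k_B>0$.

**Corollary 1.** *Let $d\ge7$. For every small $\epsilon$ there is a stochastic GENERIC system with $\|\mu\|_{C^k}+\|M\|_{C^{k+1}}\le C$ for which every stochastic GFINN with*
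$$\|\tilde\mu-\mu\|+k_B\|\operatorname{div}\tilde M-\operatorname{div}M\|\le\epsilon$$
*has size at least $\mathfrak B(c\epsilon^{-d/k})$.*

*Proof.* In Proposition 1 we have $M=\lambda\Phi_*(\zeta\chi V_0\otimes V_0)$. Its derivatives of order $j$ are $O(\lambda h^{2-j})$, which gives the norm bound. The displayed inequality implies $\|\tilde F-F_w\|\le\epsilon$, so the preceding proof applies. ∎

**Corollary 2.** *For $d\ge7$, no algorithm computes, to any prescribed precision, the uniform distance from a rational polynomial vector field to the nondegenerate GENERIC fields.*

*Proof.* Suppose that such an algorithm exists. Given a rational $\epsilon$, compute a finite set of rational polynomial fields whose $\epsilon/8$-neighbourhood contains the unit ball of $C^k$. Compute their distances to precision $\epsilon/8$, and keep those whose computed distance is at most $\epsilon/4$.

Each kept field has true distance at most $3\epsilon/8$. By Lemma 1, a search finds a GFINN within $\epsilon/2$ of it. Every $F\in\mathcal G_k$ is within $\epsilon/8$ of a kept field. This gives a computable bound on $W_{\rm GFINN}(\epsilon)$, contrary to Theorem 2. ∎
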